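# The limits of pivot based correlation clustering with good clusters removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Lolck, Thorup and Yan lowered the ratio of the pivot algorithm for correlation clustering from 3 to 2.9991 by removing good clusters before each pivot step. They require the removed clusters to be ε-good for some ε < 1/6. We show that in this range no algorithm of this kind, with uniformly random pivots, has ratio below 2.905. This holds even with unlimited time for finding and removing the good clusters. We also give such an algorithm with ratio 2.922 and expected running time $O((m+n)\log n)$.

For every ε ∈ (0,1), we determine the exact worst-case ratio of one pivot step in a graph without ε-good clusters. As ε → 0, the best ratio of a whole algorithm of this kind is $3-\sqrt3\,\varepsilon^{3/2}+\frac32\varepsilon^2+O(\varepsilon^{5/2}\log\frac1\varepsilon)$. The previous guarantee was $3-\Omega(\varepsilon^2)$.

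## 1 Introduction

In correlation clustering we partition the vertices of an unweighted graph with $n$ vertices and $m$ edges. An *error* is an edge between two clusters or a non-edge inside a cluster, and the goal is to minimise the number of errors.

Let $N(u)$ consist of $u$ and its neighbours. A *pivot step* picks a uniformly random remaining vertex $v$ and removes $N(v)$ as a cluster. A nonempty set $K$ is an *ε-good cluster* if $|N(u)\triangle K|\le\varepsilon|K|$ for all $u\in K$. The standard hard instances for pivoting contain very good clusters. This paper determines how much can be gained by treating such clusters separately.

### 1.1 Prior work

The problem is due to Bansal, Blum and Chawla [BBC04]. Ailon, Charikar and Newman [ACN08] showed that repeated pivot steps give a 3-approximation. Fischer, Kipouridis, Klausen and Thorup [FKKT25] showed that no choice of pivots does better on a clique minus a matching. Behnezhad, Charikar, Cohen-Addad, Ghafari and Ma [BCC+24] reached 2.997 by modifying the cluster formed around each pivot.

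Heavier methods give much smaller ratios. Rounding the cluster LP gives $1.485+\varepsilon$ [CCL+24], even in sublinear time [CCL+25]. Recent preprints give 1.387 [GS26] and slightly less than 4/3 [AK27] in polynomial time. We do not compete with these ratios. Our subject is the power of the unmodified pivot step.

The closest work is that of Lolck, Thorup and Yan [LTY26], who combine pivot steps with the removal of good clusters, or atoms [CLM+21, AW22]. They obtain ratio 2.9991 in time $O(m\log n)$. In terms of the goodness $\varepsilon<1/6$ of the removed clusters, the saving they prove is of order $\varepsilon^2$. We know of no later improvement of this analysis, and of no lower bound for the approach.

### 1.2 Technical Overview

To cover every way of finding and handling good clusters, we use a generous model.

**Definition 1.** Let $0<\varepsilon<1$. An *ε-pivot algorithm* removes one cluster at a time until the graph is empty. Each step is either a pivot step or a *free step*. A free step removes any nonempty subset of a connected component that contains an ε-good cluster. There is no limit on computation. Let $R(\varepsilon)$ be the infimum of the expected approximation ratios of ε-pivot algorithms.

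Outside its pivot steps, the algorithm of [LTY26] removes a good cluster together with some of its neighbours. So for every admissible choice of its parameters, it is an ε-pivot algorithm with $\varepsilon<1/6$.

**Theorem 2.**

1. For every $\varepsilon<1/6$, we have $R(\varepsilon)\ge2.905$.
2. For some $\varepsilon<1/6$, there is an ε-pivot algorithm with ratio 2.922 and expected time $O((m+n)\log n)$.
3. As $\varepsilon\to0$, we have $R(\varepsilon)=3-\sqrt3\,\varepsilon^{3/2}+\frac32\varepsilon^2+O(\varepsilon^{5/2}\log\frac1\varepsilon)$.

The proof has three ingredients. Let $z=z(\varepsilon)$ be the unique root in $(0,\varepsilon)$ of the first equation below, and define $\rho(\varepsilon)$ by the second:
$$(\varepsilon-z)^3=3(1+\varepsilon)z^2,\qquad \rho(\varepsilon)=\frac{3(1+z)}{1+2z}.\tag{1}$$
The function $\rho$ is continuous and decreasing, and $\rho(1/6)=2.9212\ldots$. Write $\mathrm{ALG}_t$ for the number of errors made in step $t$, and $\mathrm{OPT}_t$ for the decrease of the optimal cost in that step.

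The first ingredient is an exact analysis of one step.

**Theorem 3.** Let $0<\varepsilon<1$. If there is an optimal clustering in which no cluster contains an ε-good cluster, then a pivot step satisfies
$$\mathbb E[\mathrm{ALG}_t]\le\rho(\varepsilon)\,\mathbb E[\mathrm{OPT}_t].$$
No smaller constant works, even for graphs with no ε-good cluster at all.

The extremal graph is a clique of size $k$ with leaves attached. About $\varepsilon k$ clique vertices have up to $\varepsilon k$ leaves each, which is just enough to rule out good clusters. The others have $zk\approx\varepsilon^{3/2}k/\sqrt3$ leaves each. This choice of $z$ minimises the ratio between the second and first moments of the leaf counts, and it explains the exponent $3/2$.

A hard first step does not bound a whole run. Vertices with many leaves disappear fastest, so good clusters soon appear. The second ingredient is a distribution of leaf counts that withstands this.

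**Theorem 4.** For $\varepsilon<1/6$ we have $R(\varepsilon)\ge2.905$. As $\varepsilon\to0$, we have $R(\varepsilon)\ge\rho(\varepsilon)-O(\varepsilon^{5/2}\log\frac1\varepsilon)$.

The third ingredient shows that $\rho(\varepsilon)$ can be approached in near-linear time.

**Theorem 5.** For fixed $0<8\delta<\varepsilon<1/6$, there is an ε-pivot algorithm with ratio $\rho(\varepsilon-8\delta)+\delta$ and expected time $O((m+n)\log n)$. The hidden constant depends on $\delta$.

*Proof of Theorem 2.* Part 1 is in Theorem 4. Part 2 follows from Theorem 5 with $\varepsilon$ close to $1/6$ and $\delta$ small.

For part 3, consider the following algorithm. If a cluster of an optimal clustering contains an ε-good cluster, remove that optimal cluster. Otherwise make a pivot step. Optimal clusters are connected, so the first kind of step is a free step, and it has $\mathrm{ALG}_t=\mathrm{OPT}_t$. Summing over the steps, Theorem 3 gives $R(\varepsilon)\le\rho(\varepsilon)$.

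Equation (1) can be written as $z^3+3z^2+3\varepsilon^2z=\varepsilon^3$, so $z=\varepsilon^{3/2}/\sqrt3-\varepsilon^2/2+O(\varepsilon^{5/2})$. Since $\rho=3-3z+O(z^2)$, Theorem 4 completes the proof. ∎

We do not close the gap between 2.905 and 2.922. Section 4.3 gives weaker lower bounds for larger thresholds, for goodness on average, and for arbitrary pivot rules.

### 1.3 Structure of the paper

Section 2 fixes notation. Theorem 3 is proved in Section 3 and Theorem 4 in Section 4. Section 5 shows how to remove a good cluster. Section 6 shows how to find one and proves Theorem 5. Two routine calculations are in the appendices.

## 2 Preliminaries

Neighbourhoods refer to the current graph, and $d(v)=|N(v)|$. Deleting vertices never increases the optimal cost. Hence $\mathrm{OPT}_t\ge0$, and these values sum to the optimal cost $\mathrm{OPT}$ of the input. As in [ACN08, CMSY15], it therefore suffices to compare $\mathrm{ALG}_t$ with $\mathrm{OPT}_t$ step by step.

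A *bad triangle* is a triple of vertices spanning exactly two edges. The errors made by a pivot $v$ correspond one-to-one to the bad triangles containing $v$. So if the current graph has $T$ bad triangles, a pivot step satisfies
$$|V|\,\mathbb E[\mathrm{ALG}_t]=3T.\tag{2}$$

We use a variant of goodness that can be tested greedily.

**Definition 6.** A nonempty set $K\subseteq S$ is an *ε-core* of $S$ if every $u\in K$ satisfies
$$|S\setminus K|+|K\setminus N(u)|+|N(u)\setminus S|\le\varepsilon|K|.\tag{3}$$

The left side of (3) is at least $|N(u)\triangle K|$ and at least $|N(u)\triangle S|$. In particular, an ε-core is ε-good.

The procedure $\mathrm{Peel}(S)$ starts with $K=S$ and repeatedly deletes from $K$ a vertex violating (3). It returns what remains, which is either empty or an ε-core.

**Lemma 7.** $\mathrm{Peel}(S)$ is nonempty if and only if $S$ has an ε-core.

*Proof.* Enlarging $K$ within $S$ does not increase the left side of (3), and it increases the right side. So while the current set contains a given core, no vertex of that core can be deleted. ∎

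## 3 The exact ratio of a pivot step

Fix an optimal clustering, and let $C(u)$ be the cluster of $u$. Fix also a linear order on each cluster. For a vertex $u$, define:

- $y_u=|N(u)\setminus C(u)|$;
- $f_u$ and $b_u$, the numbers of later and earlier non-neighbours of $u$ in $C(u)$;
- $e_u=y_u+f_u+b_u$, the number of errors at $u$;
- $p_u=y_u+f_u$.

Put
$$W=\sum_u|C(u)|\,p_u,\qquad P=\frac12\sum_up_u^2.$$
The next two lemmas hold for any orders. We choose the orders afterwards by peeling.

**Lemma 8.** $T\le W+P$.

*Proof.* The centre of a bad triangle is its vertex of degree two. Among bad triangles with centre $u$, at most $y_u^2/2\le p_u^2/2$ have both ends outside $C(u)$. At most $y_u|C(u)|$ have exactly one end outside. Every other bad triangle lies inside a cluster $C$, and is determined by its non-edge and a third vertex. There are at most $|C|\sum_{u\in C}f_u$ of these in $C$. ∎

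**Lemma 9.** $|V|\,\mathbb E[\mathrm{OPT}_t]\ge T+P$.

*Proof.* After pivoting on $v$, restrict the optimal clustering to the remaining vertices, and split $X_v=C(v)\setminus N(v)$ into singletons. This splitting idea is from [LTY26, Lemma 6]. It shows that $\mathrm{OPT}_t$ is at least
$$\#\{\text{errors meeting }N(v)\}+\#\{\text{non-edges in }X_v\}-\#\{\text{edges in }X_v\}.$$
Pairs containing $v$ contribute $e_v$. Assign the contribution of any other pair $\{a,b\}$ to the triple $\{v,a,b\}$.

Let $g$ be the total assigned to a triple over its three choices of pivot, and let $j$ be the number of errors in the triple. The table lists all cases, with bad triangles starred.

| Position of the triple | Edges counted | Number of them | $j$ | $g$ |
|---|---|---|---|---|
| One cluster | all | 0, 1, 2\*, 3 | 3, 2, 1, 0 | 3, 1, 1, 0 |
| Edge $ab$ in a cluster, $w$ outside | at $w$ | 0, 1\*, 2 | 0, 1, 2 | 0, 1, 2 |
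| Non-edge $ab$ in a cluster, $w$ outside | at $w$ | 0, 1, 2\* | 1, 2, 3 | 0, 1, 3 |
| Three clusters | all | 0, 1, 2\*, 3 | 0, 1, 2, 3 | 0, 0, 2, 3 |

We have $g\ge\mathbf 1[\text{bad}]+\binom j2$ in every case except the starred case of the third row, where $g$ falls short by one. Let $J$ count these exceptional triples. If $u$ is the later endpoint of the non-edge in such a triple, there are at most $b_uy_u$ choices for the other two vertices. Hence $J\le\sum_ub_uy_u$.

The sum of $\binom j2$ over all triples is $\sum_u\binom{e_u}2$. Therefore
$$|V|\,\mathbb E[\mathrm{OPT}_t]\ge T+\sum_u\Big(e_u+\binom{e_u}2-b_uy_u\Big)\ge T+\sum_u\Big(\frac{(p_u+b_u)^2}2-b_up_u\Big)\ge T+P.\qquad∎$$

**Lemma 10.** If no cluster of the fixed optimal clustering has an ε-core, then $\mathbb E[\mathrm{ALG}_t]\le\rho(\varepsilon)\,\mathbb E[\mathrm{OPT}_t]$.

*Proof.* Order a cluster $C$ of size $c$ as $u_0,\dots,u_{c-1}$, in the order in which $\mathrm{Peel}(C)$ deletes its vertices. Since $u_i$ violated (3) when it was deleted, $i+p_{u_i}>\varepsilon(c-i)$.

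Write $x_+=\max(x,0)$. A left Riemann sum of a decreasing function is at least its integral, so
$$\frac1c\sum_i\Big(\frac{p_{u_i}}c-z\Big)^2\ge\int_0^1\big(\varepsilon-z-(1+\varepsilon)r\big)_+^2\,dr=\frac{(\varepsilon-z)^3}{3(1+\varepsilon)}=z^2.\tag{4}$$
Expanding the square gives $\frac12\sum_{u\in C}p_u^2\ge zc\sum_{u\in C}p_u$. Summing over the clusters gives $P\ge zW$.

By Lemma 8, $zT\le(1+z)P$. By (2) and Lemma 9, the ratio of the step is at most $3T/(T+P)\le3(1+z)/(1+2z)$. ∎

We now turn to the examples. A *spiked clique* is a clique $Q$ in which each $u\in Q$ has $\ell_u\ge1$ private leaves. Let $L=\sum_u\ell_u$.

**Lemma 11.** The optimal cost of a spiked clique is $L-1$ or $L$, and it is $L$ when $|Q|\ge3$. If $\varepsilon<1$ and all $\ell_u>4/(1-\varepsilon)$, then every ε-good cluster is a subset of $Q$.

*Proof.* Let $k=|Q|$. Taking $Q$ as a cluster and the leaves as singletons costs $L$.

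Using only singletons costs $\binom k2+L$. Relative to this, a cluster saves its number of edges minus its number of non-edges. A cluster with $a$ clique vertices saves at most $\binom a2$ if $a\ge2$, at most 1 if $a=1$, and nothing if $a=0$. For $k\ge3$ these bounds are all at most $a(k-1)/2$, so the total saving is at most $\binom k2$. For $k\le2$ it is at most $\binom k2+1$.

Now let $K$ be ε-good and contain a leaf. That leaf has at least $|K|-2$ errors, so $|K|\le2/(1-\varepsilon)$. If $K$ contains some $u\in Q$, then $u$ has at least $\ell_u-|K|>|K|$ errors. Otherwise the leaf has $|K|$ errors. Both contradict goodness. ∎

*Proof of Theorem 3.* Cores are good, so the upper bound follows from Lemma 10.

For tightness, take $Q=\{u_0,\dots,u_{k-1}\}$ with $k$ large, and give $u_i$
$$\ell_i=\big\lfloor\max\{\varepsilon(k-i)-i,\ zk\}\big\rfloor+1$$
leaves. Let $K\subseteq Q$, and let $i$ be its smallest index. Then $|K|\le k-i$, and $u_i$ has at least $\ell_i+i>\varepsilon|K|$ errors. By Lemma 11, the graph has no ε-good cluster.

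Also by Lemma 11, pivoting on a leaf of $u_i$ lowers the optimal cost by exactly $\ell_i$. Pivoting in $Q$ lowers it by $L$. Thus
$$|V|\,\mathbb E[\mathrm{OPT}_t]=kL+\sum_i\ell_i^2,\qquad T=(k-1)L+\sum_i\binom{\ell_i}2.$$
The integral in (4) gives $\sum_i\ell_i^2=(2z+o(1))kL$. By (2), the ratio tends to $3(1+z)/(1+2z)$. ∎

## 4 Lower bounds for a whole run

### 4.1 Pivoting on a spiked clique

A *profile* is a probability measure $\mu$ whose support is a compact subset of $(0,1]$. Let $y_1,\dots,y_k$ be its $(i/k)$-quantiles. Let $G_k(\mu)$ be the spiked clique on $k$ clique vertices with $\ell_u=\lceil ky_u\rceil$. For $s\ge0$, define
$$d\mu_s(y)=e^{-sy}\,d\mu(y),\qquad M_j(s)=\int y^j\,d\mu_s(y),\qquad \Phi(s)=\exp\Big(-\int_0^sM_0\Big).$$

Pivoting on a leaf of $u$ removes $u$ and isolates its other leaves. Pivoting on a clique vertex leaves only isolated vertices. So there is at most one nontrivial component, and it is a spiked clique. Steps outside it cost nothing and do not change it. Until this component allows a free step, the algorithm can change it only by a pivot that is uniform within it.

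We generate these pivots by giving every vertex an independent exponential clock of rate $1/k$. A vertex becomes a pivot if it is still in the nontrivial component when its clock rings. Let $\sigma_u$ be the first time a leaf of $u$ rings, and put $Q_s=\{u:\sigma_u>s\}$. Let $\theta$ be the time at which a clique vertex becomes a pivot, with $\theta=\infty$ if this never happens. At a time $s<\theta$, the nontrivial component is the spiked clique on $Q_s$.

Fix a time $\tau$. With probability $1-o(1)$ as $k\to\infty$,
$$\frac1k\big|\{u\in Q_s:y_u\le y\}\big|=\mu_s((0,y])+o(1)\quad\text{uniformly in }y\text{ and }s\le\tau.\tag{5}$$
Indeed, the $\sigma_u$ are independent with rates $y_u+O(1/k)$, so (5) holds in expectation with error $O((1+\tau)/k)$. Apply Hoeffding's inequality at the $k$ thresholds $y_u$ and on a time grid of mesh $1/k$. Monotonicity in $s$ covers the times in between.

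**Lemma 12.** Suppose that, for large $k$ and whenever (5) holds, none of the spiked cliques on $Q_s$ with $s\le\tau$ allows a free step. Then the ratio of the algorithm on $G_k(\mu)$ is at least
$$3-\frac32\cdot\frac{M_2(0)}{M_1(0)}\big(1-\Phi(\tau)\big)-2\Phi(\tau)\frac{M_1(\tau)}{M_1(0)}-o(1).\tag{6}$$

*Proof.* Condition on values $\sigma_u$ satisfying (5). The clocks of the clique vertices are independent of these values, so
$$\Pr[\theta>s]=\exp\Big(-\frac1k\int_0^s|Q_r|\,dr\Big)=\Phi(s)+o(1).$$
A given $u\in Q_s$ becomes a pivot at time $s$ with density $\Pr[\theta>s]/k$.

Call the cost of a step, minus the number of leaf edges it deletes, its *excess*. Suppose the clique currently has $a$ vertices. Pivoting on a leaf has excess $a-2$. Pivoting on a clique vertex $u$ has excess $\ell_u(a-2)+\binom{\ell_u}2$. By Lemma 11, whatever remains at time $\tau$ costs at least its number of leaf edges minus one. So the total cost is at least $L-1$ plus the excess up to time $\tau$.

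By (5), the empirical distribution of the $\sigma_u$ on $[0,\tau]$ converges to the density $-M_0'=M_1$. Leaf pivots therefore contribute expected excess
$$k^2\int_0^\tau\Phi M_0M_1+o(k^2).$$
Clique pivots contribute
$$k^2\int_0^\tau\Phi\,(M_0M_1+M_2/2)+o(k^2).$$
We have $L=k^2M_1(0)+o(k^2)$ and $(\Phi M_1)'=-\Phi\,(M_0M_1+M_2)$. So the expected cost divided by $k^2$ is at least
$$3M_1(0)-2\Phi(\tau)M_1(\tau)-\frac32\int_0^\tau\Phi M_2-o(1).$$

The ratio $M_2/M_0$ is nonincreasing, since $M_3M_0\ge M_1M_2$ by Chebyshev's integral inequality. Hence
$$\int_0^\tau\Phi M_2\le M_2(0)\int_0^\tau\Phi M_0=M_2(0)\big(1-\Phi(\tau)\big).$$
Dividing by $\mathrm{OPT}\le L$ gives (6). ∎

### 4.2 Keeping good clusters away

For $0<a<b\le\varepsilon<1$ and $\tau>0$, consider the profile with

- density $e^{\tau y}/(1+\varepsilon)$ on $(a,b]$;
- density $1/(1+\varepsilon)$ on $(b,\varepsilon]$;
- all remaining mass at $a$, which we require to be positive.

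The factor $e^{\tau y}$ compensates in advance for the vertices lost by time $\tau$.

**Lemma 13.** If this profile satisfies $\varepsilon^2-b^2\le2\varepsilon M_1(0)$, then for every $\varepsilon'<\varepsilon$,
$$R(\varepsilon')\ge3-\frac32\cdot\frac{M_2(0)}{M_1(0)}-2\Phi(\tau).$$

*Proof.* We first show that
$$F(y,s):=y+\mu_s((y,1])-\varepsilon\,\mu_s((0,y])\ge0\qquad\text{for }a\le y\le\varepsilon,\ 0\le s\le\tau.$$

Let $y\in[b,\varepsilon]$. Then $\mu((y,1])=(\varepsilon-y)/(1+\varepsilon)$, so $F(y,0)=0$. Put $\varphi(x)=1-e^{-sx}$. Since $\varphi(x)/x$ is nonincreasing,
$$\begin{aligned}
F(y,s)&=\varepsilon\int_{x\le y}\varphi\,d\mu-\int_{x>y}\varphi\,d\mu\\
&\ge\frac{\varphi(y)}y\Big(\varepsilon\int_{x\le y}x\,d\mu-\int_{x>y}x\,d\mu\Big)
=\frac{\varphi(y)}y\Big(\varepsilon M_1(0)-\frac{\varepsilon^2-y^2}2\Big)\ge0.
\end{aligned}$$
On $[a,b]$, the function $F$ is continuous in $y$, with derivative $1-e^{(\tau-s)y}\le0$. So there $F(y,s)\ge F(b,s)\ge0$.

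Now assume (5). Let $K\subseteq Q_s$ be nonempty, and let $u\in K$ have the largest value $y=y_u$. Then
$$\frac{|K|}k\le\mu_s((0,y])+o(1),\qquad\frac{|N(u)\triangle K|}k\ge y+\mu_s((y,1])-o(1).$$
Since $F(y,s)\ge0$ and $y\ge a$, we get
$$|N(u)\triangle K|-\varepsilon'|K|\ge\big((1-\varepsilon'/\varepsilon)a-o(1)\big)k>0.$$
By Lemma 11, the component contains no $\varepsilon'$-good cluster. Apply Lemma 12 and let $k\to\infty$. ∎

*Proof of Theorem 4.* For the first claim, take $\varepsilon=1/6$, $a=1/30$, $b=7/60$ and $\tau=8$. Appendix A shows that the mass at $a$ is positive and that
$$0.0441<M_1(0)<0.0442,\qquad M_2(0)<0.002701.$$
The condition of Lemma 13 holds, since $\varepsilon^2-b^2<0.0142<M_1(0)/3$.

Jensen's inequality gives $M_0(s)\ge e^{-0.0442s}$. Hence $\int_0^8M_0>6.73$ and $\Phi(8)<0.0012$. For every $\varepsilon'<1/6$ we obtain
$$R(\varepsilon')\ge3-0.0919-0.0024>2.905.$$

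For the second claim, take $a=z$, $b=\varepsilon$ and $\tau=6\ln(1/\varepsilon)$. For small $\varepsilon$ the mass at $a$ is positive, and $M_0\ge e^{-\varepsilon\tau}\ge1/2$ on $[0,\tau]$. So $\Phi(\tau)\le\varepsilon^3$. By (1),
$$M_2(0)-2zM_1(0)=\int(y-z)^2\,d\mu-z^2\le(e^{\varepsilon\tau}-1)z^2.$$
Since $M_1(0)\ge z$, we have $M_2(0)/M_1(0)\le2z+O(z\varepsilon\tau)$. Lemma 13 now gives
$$R(\varepsilon')\ge\rho(\varepsilon)-O\big(\varepsilon^{5/2}\log\tfrac1\varepsilon\big)\qquad\text{for all }\varepsilon'<\varepsilon.$$
Let $\varepsilon$ decrease to $\varepsilon'$. ∎

### 4.3 Relaxing the model

Following [LTY26], a cluster $K$ is *η-good-on-average* if $\sum_{u\in K}|N(u)\triangle K|\le\eta|K|^2$. Every η-good cluster has this property.

**Proposition 14.** Let $0<\eta<1$, and allow free steps in every component containing an η-good-on-average cluster. Then every algorithm has ratio at least $3-\frac32\eta(1-e^{-1/\eta})$. It also has ratio at least $\frac32+\frac3{2e}>2.05$.

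*Proof.* Let $\mu$ be the point mass at some $y\in(\eta,1]$. Consider a cluster in the nontrivial component with $a\le k$ clique vertices and $b$ leaves. Let $b'$ of these leaves have their neighbour in the cluster.

The sum of the errors at its vertices is at least $ayk+2ab+b^2-4b'$. This exceeds $\eta(a+b)^2$ by at least
$$(y-\eta)ka+(1-\eta)b^2-4b'.$$
If $a=0$, then $b'=0$ and this is positive. If $a\ge1$, it is positive for large $k$, because $(1-\eta)b^2-4b\ge-4/(1-\eta)$.

So the component never allows a free step, and Lemma 12 applies for every $\tau$. As $\tau\to\infty$, the bound (6) tends to $3-\frac32y(1-e^{-1/y})$. Let $y$ decrease to $\eta$ for the first claim, and take $y=1$ for the second. ∎

When no optimal cluster is η-good-on-average, [LTY26, Theorem 18] gives a saving of $\eta/(1+5\eta/6)$ per pivot step. Proposition 14 shows that, as $\eta\to0$, this saving cannot be increased by a factor larger than $3/2+o(1)$.

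The next example is the one of [FKKT25] with larger parts.

**Proposition 15.** Let $r\ge2$ be an integer and $\varepsilon<1/r$. An ε-pivot algorithm that may choose its pivots arbitrarily has ratio at least $3(1-1/r)$. For $\varepsilon<1/6$, this gives $5/2$.

*Proof.* Take the complete $r$-partite graph with parts of size $s$. A cluster of size $k$ has at least $k/r$ vertices in some part. Each of these has at least $2k/r-1+(r-1)s-k$ errors.

Subtracting $\varepsilon k$ gives an affine function of $k$. For large $s$ it is positive at $k=0$ and at $k=rs$. So no cluster is ε-good, and the first step is a pivot step. Any pivot costs $3(r-1)\binom s2$, whereas a single cluster costs $r\binom s2$. ∎

## 5 Removing a good cluster

The removal guarantee of [LTY26] approaches $15/4$ as $\varepsilon\to1/6$, which is too large for us. We keep their idea of independent random inclusion and change the probabilities.

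We use the following known fact, from [CCL+26] and [LTY26]. Appendix B contains a short proof.

**Lemma 16.** Let $K$ be ε-good with $\varepsilon<1/6$. In every optimal clustering, $K$ is contained in a cluster $C$, and $|C\setminus K|\le2\varepsilon|K|$.

Let $k=|K|$. For $v\notin K$, put $\beta_v=|N(v)\cap K|/k$ and $\alpha_v=|N(v)\setminus K|/k$. An *atom step* removes a cluster $A$ that consists of $K$ and, independently, each $v\notin K$ with probability
$$\pi_v=\begin{cases}\min\{1,1/\alpha_v\}&\text{if }\beta_v>2/3,\\0&\text{otherwise.}\end{cases}$$
The set $A$ is connected, so this is a free step. It takes time $O(\sum_{u\in A}d(u))$.

**Lemma 17.** If $K$ is ε-good with $\varepsilon<1/6$, then the atom step satisfies $\mathbb E[\mathrm{ALG}_t]\le\frac{11}4\mathbb E[\mathrm{OPT}_t]$.

*Proof.* Fix an optimal clustering with a cluster $C\supseteq K$, and put $Z=C\setminus K$. Then $|Z|\le k/3$. At most $k^2/6$ edges leave $K$, so $|A\setminus K|\le k/4$ always.

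The value $\mathrm{OPT}_t$ is at least the number of errors of the optimal clustering that meet $A$. Non-edges inside $K$ or inside $Z\cap A$ are paid on both sides. We charge every other error of the step to a vertex $v\notin K$, and credit distinct optimal errors to these vertices. Below we drop the subscript $v$ and divide all counts by $k$.

*Case $v\notin C$.* Charge $v$ for its errors with $K$ and, if $v\in A$, for all its other errors. Credit it with its edges to $K$. We need
$$\pi\big(1-\beta+\alpha+\tfrac14\big)+(1-\pi)\beta\le\tfrac{11}4\beta.$$
This is clear if $\pi=0$. Otherwise $\beta>2/3$, and the left side is
$$\beta+\pi\alpha+\pi\big(\tfrac54-2\beta\big)\le\beta+1\le\tfrac52\beta.$$

*Case $v\in Z$.* Let $\gamma=|N(v)\setminus C|/k$, so that $\gamma\ge\alpha-1/3$. Charge $v$ for its errors with $K$. Also charge it for its edges leaving $C$ if $v\in A$, and for its edges to $Z\cap A$ if $v\notin A$. Credit it with its non-edges to $K$ and, if $v\in A$, with its edges leaving $C$. We need
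$$\pi(1-\beta+\gamma)+(1-\pi)\big(\beta+\tfrac14\big)\le\tfrac{11}4(1-\beta+\pi\gamma).$$
If $\beta\le2/3$, then $\pi=0$ and $\beta+\frac14\le\frac{11}{12}\le\frac{11}4(1-\beta)$. If $\pi=1$, the inequality is clear. Otherwise $\pi=1/\alpha$, so $\pi\gamma\ge1-\pi/3$. The inequality then follows from $\frac54(1-\pi)\le\frac74(1-\pi/3)$. ∎

## 6 Finding cores in near-linear time

Fix $0<8\delta<\varepsilon<1/6$, and put
$$\varepsilon_0=\varepsilon-8\delta,\qquad\Lambda=\frac5\delta\ln\frac{n^3}\delta.$$
As in [LTY26], we re-examine vertices as their degrees drop. Peeling lets us do so with arbitrarily little loss in the goodness parameter.

A vertex $v$ is *due* if it has never been visited, or if its degree at its last visit exceeds $(1+\delta)d(v)$.

**Algorithm 1.** While the graph is nonempty:

1. If some vertex $v$ is due, *visit* it. With probability $\min\{1,\Lambda/d(v)\}$, run $\mathrm{Search}(v)$. If this returns a set $K$, make an atom step with $K$.
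2. If no vertex is due, make a pivot step.

**Algorithm 2: $\mathrm{Search}(v)$.** Let $d=d(v)$.

1. Let $U$ be the set of vertices $w$ such that $d(w)\le2d$ and at least $d/2$ vertices $u\in N(v)\cap N(w)$ have $d(u)\le2d$.
2. For $j=1,\dots,\lfloor1/(2\delta)\rfloor$, peel the set $\{w\in U:|N(w)\triangle N(v)|\le j\delta d\}$ with parameter $\varepsilon$. Return the first nonempty result, if there is one.

Every returned set is ε-good, so Algorithm 1 is an ε-pivot algorithm.

**Lemma 18.** Algorithm 1 takes expected time $O((m+n)\log n)$.

*Proof.* We find $U$ in time $O(d^2)$ by scanning the lists of the vertices in $N(v)$ of degree at most $2d$. These lists have at most $2d^2$ entries, so $|U|\le4d$. Computing the symmetric differences takes time $O(d^2)$, and so does each peeling when counters are maintained.

A visit therefore takes expected time $O(\Lambda d/\delta)$. The degrees of a vertex at its successive visits decrease geometrically. So all visits take expected time $O(\Lambda(m+n)/\delta^2)$. Removing clusters and maintaining the list of due vertices takes time $O(m+n)$. ∎

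The next lemma says that a surviving core gave the algorithm many chances to find it.

**Lemma 19.** Suppose no vertex is due, and a cluster $C$ of an optimal clustering of the current graph has an $\varepsilon_0$-core $K$. Let $k=|K|$, and let $B$ consist of the $\lceil\delta k\rceil$ vertices of $K$ whose last visits are latest.

Then at the last visit of any $v\in B$, $\mathrm{Search}(v)$ would have returned a set containing at least $d'/5$ vertices of $K$. Here $d'$ is the degree of $v$ at that visit.

*Proof.* Primes on $N$ and $d$ refer to the graph at that visit. Put $K'=(K\setminus B)\cup\{v\}$, so that $|K\setminus K'|<\delta k$.

Each $u\in K'$ has $d(u)\le7k/6$, is not due, and has not been visited since. So
$$|N'(u)\setminus N(u)|\le2\delta k,\qquad|N'(u)\triangle K|\le(\varepsilon_0+2\delta)k\le k/6.\tag{7}$$
In particular, $5k/6\le d'(u)\le7k/6$ for all $u\in K'$.

Let $h$ be the least multiple of $\delta d'$ that is at least $(2\varepsilon_0+4\delta)k$. Then $h\le(2\varepsilon_0+6\delta)k\le k/3\le d'/2$. So the set
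$$S=\{w\in U:|N'(w)\triangle N'(v)|\le h\}$$
is one of those considered by $\mathrm{Search}(v)$. We show in four steps that $K'$ was an ε-core of $S$.

*First, $K'\subseteq S$.* For $w\in K'$, we have
$$|K'\cap N'(v)\cap N'(w)|\ge(1-\delta-2\varepsilon_0)k\ge2k/3\ge d'/2.$$
All vertices of $K'$ had degree at most $2d'$, so $w\in U$. By (7), $w\in S$.

*Second, every surviving $w\in S$ lies in $C$.* Deletions cannot enlarge a symmetric difference, so
$$|N(w)\triangle C|\le h+\varepsilon_0k<|C|/2.$$
If $w\notin C$, it has more than $|C|/2$ errors in the optimal clustering. Moving it to $C$ leaves it with fewer than $|C|/2$, a contradiction.

*Third, at most $4\delta k$ vertices of $S$ have been deleted.* Each $w\in S$ had at least $k-\delta k-h-\varepsilon_0k\ge k/2$ neighbours in $K'$. By (7), the vertices of $K'$ have since lost at most $2\delta k^2$ edges in total.

*Fourth, inequality (3) holds.* For $u\in K'$, the bounds above give
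$$|S\setminus K'|\le4\delta k+|(S\cap C)\setminus K'|,\qquad|N'(u)\setminus S|\le2\delta k+|N(u)\setminus C|+|C\setminus S|.$$
Moreover, $|(S\cap C)\setminus K'|+|C\setminus S|=|C\setminus K'|\le|C\setminus K|+\delta k$. Since $K$ is an $\varepsilon_0$-core of $C$,
$$|S\setminus K'|+|K'\setminus N'(u)|+|N'(u)\setminus S|\le(\varepsilon_0+7\delta)k=(\varepsilon-\delta)k\le\varepsilon|K'|.$$

By Lemma 7, the search would have returned some ε-good set $K_1$, possibly for a smaller threshold. Take any $w\in K_1$. Since $|N'(w)\triangle N'(v)|\le d'/2$, we have
$$d'(w)\ge d'/2,\qquad|N'(w)\cap N'(v)|\ge d'(w)/2+d'/4.$$
Goodness of $K_1$ gives $|N'(w)\setminus K_1|\le d'(w)/5$, and (7) gives $|N'(v)\setminus K|\le d'/5$. Therefore
$$|K_1\cap K|\ge\tfrac3{10}d'(w)+\tfrac1{20}d'\ge d'/5.\qquad∎$$

*Proof of Theorem 5.* Define the *exposure* $E_x$ of a vertex $x$ as the sum of the search probabilities over all visits so far at which the search would return a set containing $x$.

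A visit that adds $q$ to $E_x$ removes $x$ with probability at least $q$. Since $(1-q)e^q\le1$, the process $\mathbf 1[x\text{ survives}]\,e^{E_x}$ is a nonnegative supermartingale. By the maximal inequality and a union bound, the probability that a surviving vertex ever has exposure at least $\delta\Lambda/5$ is at most $ne^{-\delta\Lambda/5}=\delta/n^2$.

Call a pivot step *early* if, just before it, some optimal cluster has an $\varepsilon_0$-core $K$. All of $K$ survives at that time. So the search was not run at any of the visits in Lemma 19, and its probability at each of them was $\Lambda/d'<1$. Each of these visits added at least $\Lambda/5$ to the total exposure of $K$. Hence some vertex of $K$ has exposure at least $\delta\Lambda/5$.

It follows that an early step occurs with probability at most $\delta/n^2$. Early steps therefore contribute at most $\delta$ to the expected cost.

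Whether a step is early is determined before its pivot is drawn. Every other pivot step has ratio at most $\rho(\varepsilon_0)$ by Lemma 10. Every atom step has ratio at most $11/4<\rho(\varepsilon_0)$ by Lemma 17. So the expected cost is at most $\rho(\varepsilon_0)\,\mathrm{OPT}+\delta$.

This proves the ratio when $\mathrm{OPT}\ge1$. When $\mathrm{OPT}=0$, every step has cost zero. Lemma 18 gives the running time. ∎

## A Missing calculation in Section 4

Substitute $x=6y$. The profile has density $e^{4x/3}/7$ on $(0.2,0.7]$, density $1/7$ on $(0.7,1]$, and an atom at $0.2$.

The antiderivatives of $x^je^{4x/3}$ for $j=0,1,2$ are $e^{4x/3}$ times
$$\tfrac34,\qquad\tfrac34x-\tfrac9{16},\qquad\tfrac34x^2-\tfrac98x+\tfrac{27}{32}.$$
Using $e^{4/15}\approx1.305605$ and $e^{14/15}\approx2.542972$, we get the following values, each within $10^{-5}$.

| $j$ | 0 | 1 | 2 |
|---|---|---|---|
| $\int_{0.2}^{0.7}x^je^{4x/3}\,dx$ | 0.92803 | 0.44320 | 0.23057 |
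| $\int_{0.7}^1x^j\,dx$ | 0.3 | 0.255 | 0.219 |

The atom has mass $1-1.22803/7\approx0.82457$. Hence
$$6M_1(0)\approx0.2\cdot0.82457+0.69820/7\approx0.26466,$$
$$36M_2(0)\approx0.04\cdot0.82457+0.44957/7\approx0.09721.$$
Both values are accurate to within $2\cdot10^{-5}$. This gives $0.0441<M_1(0)<0.0442$ and $M_2(0)<0.002701$.

## B Missing proof in Section 5

*Proof of Lemma 16.* Let $k=|K|$. Let $C$ be the optimal cluster for which $K_1=C\cap K$ is largest, and put $Z=C\setminus K$.

Making $K$ a cluster of its own saves at least
$$\sum_{u\in K}\Big(\frac{k-|K_1|}2-|N(u)\triangle K|\Big).$$
By optimality this is not positive, so $|K_1|\ge(1-2\varepsilon)k$.

Separating $Z$ from $K_1$ does not help either, so at least $|Z||K_1|/2$ edges join these sets. At most $\varepsilon k|K_1|$ edges go from $K_1$ to vertices outside $K$. Hence $|Z|\le2\varepsilon k$.

Finally, moving all of $K\setminus K_1$ into $C$ saves at least
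$$\sum_{u\in K\setminus K_1}\big(|K_1|-|Z|-2|N(u)\triangle K|\big)\ge|K\setminus K_1|\,(1-6\varepsilon)k.$$
Since $\varepsilon<1/6$, optimality forces $K_1=K$. ∎
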